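\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Identification of a nonlocal thermistor]{Identification of a nonlocal
thermistor with classical or ABC fractional time derivative
from its electrical response}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the nonlocal thermistor problem, started at ambient temperature,
with a classical or ABC (Atangana--Baleanu--Caputo) time derivative. Our only
datum is the map from small scalar electrical inputs to the total conductance,
on an arbitrarily short time interval. The domain is bounded and Lipschitz.
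The heat transfer coefficient is bounded, uniformly positive and independent
of time. Near the ambient temperature, the conductivity is positive, analytic,
not affine, and has nonzero slope. We prove that in dimensions $N\le3$ this map
determines the order of the derivative, the conductivity near the ambient
temperature and, up to an isometry, both the domain and the heat transfer
coefficient. The same holds in every dimension for a polyhedral domain.
We also characterize when two thermistors have the same response, and construct
a noncongruent convex pair with the same response in dimension $16$.
\end{abstract}

\maketitle

% ---------------------------------------------

\section{Introduction}

A thermistor is a resistor whose conductivity depends strongly on temperature.
A current heats it, the heat changes the conductivity, and this change acts back
on the circuit. For slender devices the feedback is described by a nonlocal
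heat equation \cite{Lacey}. Sidi Ammi and Torres studied the optimal control of
this equation by the heat transfer coefficient \cite{SAT12}. They later added
thermal memory \cite{SAT19} by means of the ABC (Atangana--Baleanu--Caputo)
derivative \cite{AB}. With a time-dependent input and a start at ambient
temperature, their model reads
\begin{equation}
\label{eq:main}
\begin{aligned}
D_t^\alpha u-\Delta u
&=\frac{\lambda(t) f(u)}{\left(\int_\Omega f(u)\,dx\right)^2}
&&\text{in }\Omega\times(0,T),\\
\frac{\partial u}{\partial\nu}&=-\beta u
&&\text{on }\partial\Omega\times(0,T),\\
u(0)&=0&&\text{in }\Omega .
\end{aligned}
\end{equation}
Here $\Omega\subset\R^N$ is the conductor, $f$ is the conductivity, $\beta$ is
the heat transfer coefficient, and $D_t^\alpha$ is the ABC derivative if
$0<\alpha<1$ and $\partial_t$ if $\alpha=1$.

To control \eqref{eq:main} one must first know $\Omega$, $\beta$, $f$ and
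$\alpha$. However, $\beta$ is hard to measure, $\alpha$ is a modelling
hypothesis, and often only the two terminals of the device are accessible.
What one measures there is the \emph{response}
\[
(\mathcal M\lambda)(t)=\int_\Omega f(u(x,t))\,dx .
\]
Indeed, $\lambda/\mathcal M\lambda$ is the total Joule power. If $\Omega$ is the
cross-section of a wire, then $\sqrt\lambda$ is the current and
$\sqrt\lambda/\mathcal M\lambda$ is the voltage per unit length. Neither the
input nor the output has any spatial resolution.

We show that the response nevertheless determines the whole model. Let $\Omega$
be a bounded Lipschitz domain, and let $\beta=\beta(x)$ be bounded and uniformly
positive. Let $f$ be positive, analytic and not affine near $0$, with
$f'(0)\ne0$. \emph{If $N\le3$, the response to small inputs determines
$\alpha\in(0,1]$, the function $f$ near $0$, and the pair $(\Omega,\beta)$ up to
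an isometry} (Theorem~\ref{thm:main}). No convexity or genericity is assumed, and
no part of the boundary is known in advance. The conclusion holds in all
dimensions for polyhedral domains, but it can fail for smooth convex domains
when $N=16$ (Theorem~\ref{thm:16}).

The part of $\mathcal M$ that is linear in $\lambda$ is the kind of information
used in the $3\omega$ method of thermal metrology \cite{Cahill}. It sees
$(\Omega,\beta)$ only through the heat content. For inverse problems on heat
contents we refer to \cite{BDK,EGW}. We use the higher order terms, following
the higher order linearization method \cite{KLU,FO,LLLS}. That method recovers
unknown boundaries \cite{LLLS} and parabolic nonlinearities \cite{KLL}, and it
can work with a scalar output \cite{ST}. These works, like the single measurement
result \cite{HLYZ} for fractional diffusion, use inputs that vary in space.
Closest to ours is the recent work of Chen and Wang \cite{CW}, who reconstruct a
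domain from its Dirichlet spectrum together with the nonlinear couplings between
its modes. See also \cite{Arendt,AK,Assaad} for other data that determine
geometry through the heat semigroup. In our problem the couplings are not given.
They enter $\mathcal M$ only through sums, and a symmetric device has modes that
are never excited. We know of no earlier uniqueness result for the data
$\mathcal M$, even for $\alpha=1$.

Some of our tools come from other fields. Theorem~\ref{thm:link} is an analogue
of the characterization of fractionally isomorphic graphs by tree counts
\cite{Dvorak,GR}. The Lie algebra in Section~\ref{sec:classical} is used as in
nonlinear realization theory \cite{Fliess}. The passage from an algebra of
functions to a Riemannian submersion follows the idea of Laplacian algebras
\cite{MR}. The example in dimension $16$ is built on the Clifford quartics of
\cite{FKM}.

The plan is the following. Section~\ref{sec:prelim} contains the hypotheses and
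the direct problem. In Section~\ref{sec:trees} we expand the response as a sum
over trees. Section~\ref{sec:link} characterizes the thermistors with equal
responses. Uniqueness is proved in Section~\ref{sec:unique}, and the
counterexample is given in Section~\ref{sec:16}.

% ---------------------------------------------

\section{Preliminary results}
\label{sec:prelim}

Let $E_{\alpha,\theta}(z)=\sum_{j\ge0}z^j/\Gamma(\alpha j+\theta)$ and
$B(\alpha)=1-\alpha+\alpha/\Gamma(\alpha)$.

\begin{definition}
\label{def:abc}
For $0<\alpha<1$, the ABC derivative is
\[
D_t^\alpha u(t)=\int_0^t k_\alpha(t-s)u'(s)\,ds,\qquad
k_\alpha(t)=\frac{B(\alpha)}{1-\alpha}
E_{\alpha,\theta}\Big(-\frac{\alpha}{1-\alpha}t^\alpha\Big).
\]
\end{definition}

One has $\theta=1$ in \cite{AB} and $\theta=\alpha$ in \cite{SAT19}. Either
convention may be fixed throughout. A \emph{thermistor} is a quadruple
$(\Omega,\beta,f,\alpha)$ such that:
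\begin{itemize}
\item[(H1)] $\Omega\subset\R^N$ is a bounded, connected, Lipschitz open set, and
$0<\alpha\le1$;
\item[(H2)] $\beta\in L^\infty(\partial\Omega)$ and $\beta\ge m$ for some
constant $m>0$;
\item[(H3)] $f$ is real analytic and not affine near $0$, with $f(0)>0$ and
$f'(0)\ne0$.
\end{itemize}

We write $(\cdot,\cdot)$ for the scalar product of $L^2$ and $\av v$ for the mean
of $v$ over $\Omega$. Let $A$ be the self-adjoint operator of the form
\[
\mathfrak a(v,\eta)=\int_\Omega\nabla v\cdot\nabla\eta\,dx
+\int_{\partial\Omega}\beta v\eta\,ds,\qquad v,\eta\in H^1(\Omega).
\]
It has an orthonormal basis of eigenfunctions $\phi_j$, analytic in $\Omega$,
with eigenvalues $\Lambda_j\ge cj^{2/N}>0$. By \cite[Section~4.1]{Nittka},
$P_t=e^{-tA}$ is a positive, strongly continuous semigroup on
$C(\overline\Omega)$, and some power of the resolvent maps $L^2(\Omega)$
boundedly into $C(\overline\Omega)$. (The case $N=1$ is elementary.) Hence
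$\|\phi_j\|_\infty$ grows at most polynomially in $\Lambda_j$, and
\begin{equation}
\label{eq:series}
P_t=\sum_j e^{-t\Lambda_j}(\cdot,\phi_j)\phi_j
\end{equation}
converges absolutely in the operator norm of $C(\overline\Omega)$ for
$\operatorname{Re}t>0$.

\begin{lemma}
\label{lem:heat}
\begin{itemize}
\item[(a)] If $v\in C(\overline\Omega)\cap C^\infty(\Omega)$, then
$(P_tv-v)/t\to\Delta v$ locally uniformly in $\Omega$ as $t\downarrow0$.
\item[(b)] If $\eta\in H^1(\Omega)$, then
$(1-P_t1,\eta)/t\to\int_{\partial\Omega}\beta\eta\,ds$ as $t\downarrow0$.
\item[(c)] Let $v_z=1-z(z+A)^{-1}1$ and
$d(x)=\operatorname{dist}(x,\partial\Omega)$. For $x\in\Omega$, we have
$-z^{-1/2}\log v_z(x)\to d(x)$ as $z\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Functions in $C_c^\infty(\Omega)$ lie in the domain of the generator on
$C(\overline\Omega)$. After a cutoff, we may therefore assume that $v$ vanishes on
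a neighbourhood $V$ of the compact set considered. Extended by zero to $t\le0$,
the function $P_tv$ solves the heat equation in $V\times\R$ in the sense of
distributions. It is thus smooth there, and is $o(t)$ locally uniformly.

(b) By the spectral theorem, the limit is $\mathfrak a(1,\eta)$.

(c) This is a Robin version of Varadhan's formula \cite{Varadhan}. We have
$0\le v_z\le1$, $\Delta v_z=zv_z$ and, weakly,
$\partial_\nu v_z+\beta v_z=\beta$. Comparison in the ball $B(x,d(x))$ with a
multiple of $y\mapsto\int_{S^{N-1}}e^{\sqrt z\,\omega\cdot(y-x)}d\omega$ gives
$v_z(x)\le e^{-\sqrt z(d(x)+o(1))}$. Now fix $x'\notin\overline\Omega$, and let
$w_z$ be the decaying fundamental solution of $z-\Delta$ with pole $x'$. It tends
to zero in $C^1(\overline\Omega)$, so $\partial_\nu w_z+\beta w_z\le\beta$ for
large $z$. The weak maximum principle gives
$v_z(x)\ge w_z(x)=e^{-\sqrt z(|x-x'|+o(1))}$. Finally, $|x-x'|$ can be taken
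arbitrarily close to $d(x)$.
\end{proof}

The solution of $D_t^\alpha u+Au=g$ with zero initial value has the form
\begin{equation}
\label{eq:green}
(\mathcal Gg)(t)=Rg(t)+\int_0^tG(t-s)g(s)\,ds .
\end{equation}
If $\alpha=1$, then $R=0$ and $G(t)=P_t$. If $\alpha<1$, put
$\kappa_0=k_\alpha(0)>0$ and $h=-k_\alpha'$. Then
$t^{1-\alpha}h(t)\to\kappa_1>0$ as $t\downarrow0$, and integration by parts gives
$D_t^\alpha u=\kappa_0u-h*u$ when $u(0)=0$. Therefore
\[
R=(\kappa_0+A)^{-1},\qquad G(t)=\sum_{j\ge1}h^{*j}(t)R^{j+1}.
\]
Since $|h^{*j}(t)|\le C^jt^{j\alpha-1}/\Gamma(j\alpha)$ on $(0,T]$, the series
converges, and
\begin{equation}
\label{eq:K}
t^{1-\alpha}G(t)\longrightarrow K:=\kappa_1R^2\qquad(t\downarrow0)
\end{equation}
in operator norm. In both cases $\mathcal G$ is bounded on
$C([0,T];C(\overline\Omega))$. Let
$\mathcal X=\{\lambda\in C[0,T]:\lambda(0)=0\}$.

\begin{proposition}
For every small $\lambda\in\mathcal X$, the equation
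\[
u=\mathcal G\Big[\lambda f(u)\Big(\int_\Omega f(u)\,dx\Big)^{-2}\Big]
\]
has a unique small solution $u\in C([0,T];C(\overline\Omega))$. It depends
smoothly on $\lambda$ and satisfies $u(0)=0$. If $\lambda$ is Lipschitz, then $u$
is Lipschitz in time.
\end{proposition}

\begin{proof}
Apply the implicit function theorem at $(\lambda,u)=(0,0)$. Delaying $\lambda$,
extended by zero, delays $u$. The last claim thus follows from the Lipschitz
dependence of $u$ on $\lambda$.
\end{proof}

This solution defines $\mathcal M\lambda$. For Lipschitz inputs it solves
\eqref{eq:main} weakly in space, with the derivative of Definition~\ref{def:abc}
taken literally. The condition $\lambda(0)=0$ is the compatibility condition that
bounded kernels impose \cite{DGGS}.

\begin{definition}
Two thermistors $(\Omega_i,\beta_i,f_i,\alpha_i)$, $i=1,2$, in $\R^N$ have the
same response if, for some $T,\delta>0$, one has
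$\mathcal M_1\lambda=\mathcal M_2\lambda$ on $[0,T]$ for all
$\lambda\in\mathcal X$ with $0\le\lambda\le\delta$.
\end{definition}

% ---------------------------------------------

\section{Expansion of the response}
\label{sec:trees}

Put
\[
\rho=f(0)|\Omega|,\qquad F(\xi)=f(f(0)\xi)/f(0),\qquad v=u/f(0),\qquad
\mu=\lambda/(\mathcal M\lambda)^2 .
\]
Then $F$ satisfies (H3), $F(0)=1$, and
\begin{equation}
\label{eq:local}
v=\mathcal G[\mu F(v)],\qquad \mathcal M\lambda=\rho\av{F(v)} .
\end{equation}
For any small $\mu\in\mathcal X$, the first equation has a unique small solution,
which is smooth in $\mu$. We set $Y(\mu)=\av{F(v)}$.

Let $\mathcal T_n$ be the set of maps $p:\{1,\dots,n\}\to\{0,\dots,n-1\}$ with
$p(j)<j$. Each is a tree with root $0$, in which $p(j)$ is the parent of $j$.
Every finite rooted tree arises in this way. Let $d_j$ be the number of children
of $j$. Given operators $B_1,\dots,B_n$ on $C(\overline\Omega)$, define
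\begin{equation}
\label{eq:tree}
w_j=\prod_{l:\,p(l)=j}B_lw_l,\qquad
V_p(B_1,\dots,B_n)=\av{w_0}\prod_{j=0}^nF^{(d_j)}(0),
\end{equation}
where an empty product is the function $1$. For $T\ge t_0>\dots>t_n>0$, let
\[
H_n(t_0,\dots,t_n)=\sum_{p\in\mathcal T_n}
V_p\big(G(t_{p(1)}-t_1),\dots,G(t_{p(n)}-t_n)\big).
\]

\begin{proposition}
\label{prop:kernels}
Two thermistors with the same response have the same $\rho$, the same functions
$H_n$, the same number $F'(0)\av{R1}$, and the same order $\alpha$.
\end{proposition}

\begin{proof}
The input $\lambda=0$ gives $\rho$. Given a small $\mu\ge0$ in $\mathcal X$, use
the input $\lambda=\mu\rho^2Y_1(\mu)^2$. Then
$\mathcal M_2\lambda=\mathcal M_1\lambda=\rho Y_1(\mu)$, so the second thermistor
satisfies \eqref{eq:local} with the same $\mu$. Hence $Y_1(\mu)=Y_2(\mu)$.

Take $\mu=\sum_{j=1}^n\varepsilon_j\mu_j$ with $\varepsilon_j,\mu_j\ge0$. Let
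$\partial_S$ be the mixed derivative at $\varepsilon=0$ in the variables
$\varepsilon_j$, $j\in S$. Then $\partial_\emptyset F(v)=1$ and, for
$S\neq\emptyset$,
\begin{equation}
\label{eq:recursion}
\partial_Sv=\sum_{j\in S}\mathcal G\big[\mu_j\,\partial_{S\setminus\{j\}}F(v)\big],
\qquad
\partial_SF(v)=\sum_{\{S_1,\dots,S_d\}}F^{(d)}(0)\prod_{l=1}^d\partial_{S_l}v ,
\end{equation}
where the last sum is over the partitions of $S$. Thus
$\partial_{\{1,\dots,n\}}Y(t_0)$ is a sum over the trees on $\{0,\dots,n\}$ with
root $0$. Let $\mu_j$ have integral one and be supported very close to $t_j$. By
causality, only the trees in $\mathcal T_n$ contribute. The term $R$ in
\eqref{eq:green} drops out, because the supports are disjoint and avoid $t_0$.
As the supports shrink, the sum tends to $H_n$.

Next, $Y'(0)\mu(t)=F'(0)\av{R1}\mu(t)+\int_0^tH_1(t,s)\mu(s)\,ds$, which gives
$F'(0)\av{R1}$. Finally, $H_1(s+t,s)=F'(0)\av{G(t)1}$ is asymptotic to a nonzero
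multiple of $t^{\alpha-1}$ as $t\downarrow0$. This gives $\alpha$.
\end{proof}

% ---------------------------------------------

\section{Thermistors with the same response}
\label{sec:link}

Given two thermistors, let
$\mathcal C=C(\overline\Omega_1)\oplus C(\overline\Omega_2)$ be the algebra of
continuous functions on the disjoint union of the closures. From now on $L^2$,
$A$, $P_t$, $R$, $K$ and $F$ refer to this union, componentwise, and $(\phi_j)$
is an orthonormal eigenbasis of $A=A_1\oplus A_2$. Let
$\ell(v)=\av v_1-\av v_2$ be the difference of the two means.

\begin{definition}
A link between $(\Omega_1,\beta_1)$ and $(\Omega_2,\beta_2)$ is a closed
subalgebra $\mathcal A\subset\mathcal C$ such that $1\in\mathcal A$,
$P_t\mathcal A\subset\mathcal A$ for all $t>0$, and $\ell=0$ on $\mathcal A$.
\end{definition}

\begin{theorem}
\label{thm:link}
Two thermistors satisfying (H1)--(H3) have the same response if and only if
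$\alpha_1=\alpha_2$, $\rho_1=\rho_2$, $F_1=F_2$ near $0$, and there is a link
between $(\Omega_1,\beta_1)$ and $(\Omega_2,\beta_2)$.
\end{theorem}

\begin{proof}[Proof of sufficiency]
The operators $R$ and $G(t)$ preserve a link $\mathcal A$, and $F$ maps its small
elements into it. The Picard iterates for \eqref{eq:local}, started from $0$,
therefore take values in $\mathcal A$. Hence $Y_1(\mu)=Y_2(\mu)$ for small $\mu$.
Given $\lambda$, take $\mu=\lambda/(\mathcal M_1\lambda)^2$. Then
$\lambda=\mu\rho^2Y_2(\mu)^2$, and so
$\mathcal M_2\lambda=\rho Y_2(\mu)=\mathcal M_1\lambda$.
\end{proof}

Now assume that the responses agree. By Proposition~\ref{prop:kernels}, it
remains to show that $F_1=F_2$ and to construct a link.

\subsection{The fractional case}
\label{sec:fractional}

Let $\alpha<1$. The memory separates the trees. Replace each $t_j$ by $\tau t_j$
in $H_n^1=H_n^2$, multiply by $\tau^{n(1-\alpha)}$, and let $\tau\downarrow0$. By
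\eqref{eq:K},
\[
\sum_{p\in\mathcal T_n}(V_p^1-V_p^2)(K,\dots,K)
\prod_{j=1}^n(t_{p(j)}-t_j)^{\alpha-1}=0 .
\]
The functions $t_n\mapsto(t_l-t_n)^{\alpha-1}$, $l<n$, are linearly independent.
Indeed, a nontrivial relation would continue analytically up to the smallest
$t_l$ occurring in it, where exactly one term is unbounded. So the sum splits
according to the value of $p(n)$. Repeating this with $t_{n-1},\dots,t_1$, we
obtain
\begin{equation}
\label{eq:eachtree}
V_p^1(B_1,\dots,B_n)=V_p^2(B_1,\dots,B_n)\quad\text{for every tree }p,
\end{equation}
for the moment with all $B_j=K$.

Put $b_i=F_i'(0)$. The paths give $\av{(b_1R^2)^n1}_1=\av{(b_2R^2)^n1}_2$ for
all $n$. In particular, $b_1b_2>0$. Approximating $|\cdot|^{1/2}$ by polynomials,
we get $|b_1|^{1/2}\av{R1}_1=|b_2|^{1/2}\av{R1}_2>0$. Since also
$b_1\av{R1}_1=b_2\av{R1}_2$, it follows that $b_1=b_2$.

Subdividing an edge multiplies its operator by $b_1K$, and $b_1\ne0$. By
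multilinearity, \eqref{eq:eachtree} holds whenever each $B_j$ is a polynomial in
$K$ without constant term. Fix $k\ge1$ such that $K^k:L^2\to\mathcal C$ is
bounded. For $t>0$ we have $P_t=K^k\chi(K)$ with $\chi$ continuous on
$[0,\|K\|]$. Thus $P_t$ is a limit of such polynomials in the operator norm of
$\mathcal C$. By strong continuity, \eqref{eq:eachtree} holds with
$B_j=P_{s_j}$ for arbitrary $s_j\ge0$.

The star with $d$ leaves and $s_j=0$ gives $F_1^{(d)}(0)=F_2^{(d)}(0)$. Hence
$F_1=F_2$. By (H3), there is $d\ge2$ with $F^{(d)}(0)\ne0$. Let $\mathcal W$ be
the smallest subset of $\mathcal C$ that contains $1$ and is closed under
\[
(w_1,\dots,w_d)\longmapsto(P_{s_1}w_1)\cdots(P_{s_d}w_d),\qquad s_j\ge0 .
\]
Applying \eqref{eq:eachtree} to trees whose vertices have $0$ or $d$ children, we
find $\ell=0$ on $\mathcal W$. Taking some factors equal to $1$ shows that
$\mathcal W$ is closed under products and under $P_t$. Its closed span is a link.

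\subsection{The classical case}
\label{sec:classical}

Let $\alpha=1$. The translates of $G(t)=P_t$ are now related by the semigroup
law, and the preceding separation fails. We show instead that the formal tangent
space at $0$ to the set of reachable states generates a link.

\smallskip
\emph{Step 1: functionals that vanish along the dynamics.}
A functional is a germ at $0$ of a smooth real function $\Theta$ on $\mathcal C$.
Put $L\Theta(v)=d\Theta(v)[F(v)]$ and $S_t\Theta=\Theta\circ P_t$. For $n\ge0$
and $\tau\in[0,\infty)^n$, put
\[
\mathcal E_\tau\Theta=(LS_{\tau_n}\cdots LS_{\tau_1}\Theta)(0).
\]
Equivalently, $\mathcal E_\tau\Theta=\partial_{\{1,\dots,n\}}\Theta(v_0)$, where
$v_n=0$ and $v_{j-1}=P_{\tau_j}(v_j+\varepsilon_jF(v_j))$. So
$\mathcal E_\tau\Theta$ is continuous in $\tau$, and it is a continuous linear
function of the $n$-jet of $\Theta$ at $0$. Let $\mathcal I$ be the space of
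functionals annihilated by all $\mathcal E_\tau$. It is invariant under $L$ and
$S_t$.

The recursion \eqref{eq:recursion} gives
$\mathcal E_\tau(\ell\circ F)=H_n^1-H_n^2$ with $\tau_j=t_{j-1}-t_j$. This
vanishes for small positive $\tau$, and it is analytic on $(0,\infty)^n$ by
\eqref{eq:series}. Hence
\begin{equation}
\label{eq:lF}
\ell\circ F\in\mathcal I .
\end{equation}
Let $U_i'=F_i(U_i)$ and $U_i(0)=0$. For $\tau=0$, \eqref{eq:lF} says that
$U_1^{(n+1)}(0)=U_2^{(n+1)}(0)$. Thus $U_1=U_2$ and $F_1=F_2$.

Let $\Phi_\sigma$ be the local flow of $\xi'=F(\xi)$, acting pointwise on
$\mathcal C$. If $\Theta\in\mathcal I$ is analytic on all of $\mathcal C$, then
\begin{equation}
\label{eq:flow}
\Theta\circ\Phi_\sigma\in\mathcal I\quad\text{for }|\sigma|<\sigma_0,
\end{equation}
where $\sigma_0$ depends only on $F$. Indeed,
$\mathcal E_\tau(\Theta\circ\Phi_\sigma)$ is analytic in $\sigma$, and its
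derivatives at $0$ are $\mathcal E_\tau L^k\Theta=0$.

\smallskip
\emph{Step 2: a grading.}
Give the coordinate $x_j=(\cdot,\phi_j)$ the weight $\Lambda_j$, and let
$\mathcal P=\R[x_1,x_2,\dots]$. Only finitely many monomials have weight below a
given bound. Let $[\Theta]_E\in\mathcal P$ be the part of weight $E$ in the
Taylor series of $\Theta(\sum x_j\phi_j)$. By \eqref{eq:series}, for $t>0$,
\begin{equation}
\label{eq:dirichlet}
S_t\Theta=\sum_Ee^{-tE}[\Theta]_E ,
\end{equation}
with absolute convergence of every jet at $0$. By uniqueness of the coefficients
of a Dirichlet series, $\Theta\in\mathcal I$ implies $[\Theta]_E\in\mathcal I$.

For $\omega\in\R$ and $q\in\mathcal P$ homogeneous of weight $E$, put
$L_\omega q=[Lq]_{E-\omega}$. This defines a derivation $L_\omega$ of
$\mathcal P$ that lowers weights by $\omega$ and preserves
$\mathcal I\cap\mathcal P$. Conversely:
\begin{equation}
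\label{eq:converse}
\parbox{0.8\textwidth}{if $q\in\mathcal P$ is homogeneous and $(Dq)(0)=0$ for
every product $D$ of the $L_\omega$, including the empty one, then
$q\in\mathcal I$.}
\end{equation}
To prove this, note that each $[Lq]_E$ satisfies the same hypothesis, and that
$\mathcal E_{(\tau_1,\dots,\tau_n)}q$ is a multiple of
$\mathcal E_{(\tau_2,\dots,\tau_n)}Lq$. If $n=1$, the latter is $[Lq]_0=0$. If
$n\ge2$ and $\tau_2>0$, it equals
$\sum_E\mathcal E_{(\tau_2,\dots,\tau_n)}[Lq]_E$ by \eqref{eq:dirichlet}, and it
vanishes by induction on $n$. Continuity covers $\tau_2=0$.

\smallskip
\emph{Step 3: the tangent space and its equations.}
Let $\mathfrak g$ be the Lie algebra generated by the $L_\omega$. For
$Z\in\mathfrak g$, put $Z(0)=\sum_j(Zx_j)(0)\phi_j$, so that
$(Zq)(0)=dq(0)[Z(0)]$. If $Z$ lowers weights by $\omega$, then
$Z(0)\in\ker(A-\omega)$. Thus $W=\{Z(0):Z\in\mathfrak g\}$ is spanned by
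eigenfunctions. Nothing so far depends on the choice of the eigenbasis, so we may
assume that
\[
W=\operatorname{span}\{\phi_j:j\in J\}.
\]
Since $L_\omega(0)$ is the projection of $1$ onto $\ker(A-\omega)$, the function
$1$ lies in the $L^2$ closure $\overline W$.

For $j\in J$, choose $Z_j\in\mathfrak g$ that lowers weights by $\Lambda_j$ and
has $Z_j(0)=\phi_j$. Let $\Theta\in\mathcal I$ and $i,j\in J$. Evaluating
$Z_j[\Theta]_{\Lambda_j}$ and $Z_iZ_j[\Theta]_{\Lambda_i+\Lambda_j}$ at $0$ gives
\begin{gather}
d\Theta(0)[\phi_j]=0,\label{eq:first}\\
d^2\Theta(0)[\phi_i,\phi_j]=0\quad\text{provided that }d\Theta(0)=0.
\label{eq:second}
\end{gather}
By \eqref{eq:lF}, \eqref{eq:first} and $F'(0)\ne0$, we have $\ell=0$ on $W$.

We claim that for each $k\notin J$ there is a homogeneous polynomial $q_k$ of
weight $\Lambda_k$ in the variables $x_j$, $j\in J$, such that
\[
p_k:=x_k-q_k\in\mathcal I .
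\]
The $Z_j$ span a complement of $\mathfrak h=\{Z:Z(0)=0\}$ in $\mathfrak g$. By
the Poincar\'e--Birkhoff--Witt theorem, a product of elements of $\mathfrak g$ is
a linear combination of ordered products $Z^a=\prod_{j\in J}Z_j^{a_j}$ and of
products whose leftmost factor is in $\mathfrak h$. The latter give zero when
applied to a polynomial and evaluated at $0$. By \eqref{eq:converse} and
homogeneity, it suffices to achieve $(Z^ap_k)(0)=0$ for the finitely many
multi-indices $a$ on $J$ of weight $\Lambda_k$. For two such multi-indices,
$(Z^ax^b)(0)$ is $0$ if $|a|<|b|$ and $a!\,\delta_{ab}$ if $|a|=|b|$. The linear
system for $q_k$ is therefore triangular and invertible. This proves the claim.

\smallskip
\emph{Step 4: products.}
Let $k\notin J$ and $i,j\in J$. Our goal is to show that
$(\phi_k,\phi_i\phi_j)=0$. The values $c=\Phi_\sigma(0)$ fill a neighbourhood of
$0$ in $\R$, and we regard them as constant functions. We have
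\begin{equation}
\label{eq:phi}
\Phi_\sigma'=\frac{F(\Phi_\sigma)}{F},\qquad
\Phi_\sigma''=\Phi_\sigma'\,\frac{F'(\Phi_\sigma)-F'}{F}.
\end{equation}
By \eqref{eq:flow} and \eqref{eq:first}, $dp_k(c)$ vanishes on $W$. Hence
$dq_k(c)=0$ and $dp_k(c)=x_k$. It follows that
$p_k\circ\Phi_\sigma-F(c)p_k\in\mathcal I$ has zero differential at $0$. Apply
\eqref{eq:second} and divide by $F(c)$. With the polynomial
$\chi(c)=d^2p_k(c)[\phi_i,\phi_j]$, this yields
\begin{equation}
\label{eq:key}
\big(F'(c)-F'(0)\big)(\phi_k,\phi_i\phi_j)=\chi(0)-F(c)\chi(c).
\end{equation}
If $\max(\Lambda_i,\Lambda_j)>\Lambda_k$, then $\chi=0$. Since $F'$ is not
constant, $(\phi_k,\phi_i\phi_j)=0$ in that case. Let $\Pi$ be the orthogonal
projection onto $\overline W$. We conclude that the operator
$T_kw=\Pi(\phi_k\,\Pi w)$ on $L^2$ has finite rank.

Suppose that $T_k\ne0$ for some $k\notin J$. Then \eqref{eq:key} gives
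\begin{equation}
\label{eq:exceptional}
F'=qF+a
\end{equation}
for a polynomial $q$ of one variable and a constant $a$. This still allows, for
example, the exponential law, so a further argument is needed.

\smallskip
\emph{Step 5: the exceptional conductivities.}
By \eqref{eq:exceptional}, $F$ is entire. It is not affine, so $q\ne0$, and a
comparison of degrees shows that $F$ is not a polynomial. Hence $F$ is
transcendental. Let $\Psi_{c,y}(\xi)$ be the local solution of
\[
\Psi''=q(\Psi)(\Psi')^2-q(\xi)\Psi',\qquad\Psi(0)=c,\quad\Psi'(0)=y .
\]
Its derivatives at $0$ are polynomials in $(c,y)$. By \eqref{eq:phi} and
\eqref{eq:exceptional}, $\Phi_\sigma=\Psi_{c,F(c)}$. For every $l\notin J$, the
number $\mathcal E_\tau(p_l\circ\Psi_{c,y})$ is thus a polynomial in $(c,y)$ that
vanishes on an arc of the graph of $F$. So it vanishes identically.
Differentiating in $y$ at $(0,0)$, we find that
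\[
\Theta_l(v):=(\phi_l,\zeta(v))\ \text{ belongs to }\mathcal I,\qquad
\text{where }\zeta(0)=0,\quad\zeta'(\xi)=e^{-\int_0^\xi q}.
\]

Fix a small $\sigma\ne0$ and put $g=\zeta'(cP_11)$. Applying \eqref{eq:first} to
$\Theta_l\circ P_1\circ\Phi_\sigma\in\mathcal I$ gives $(\phi_l,g\phi_j)=0$ for
all $l\notin J$ and $j\in J$. Therefore multiplication by $g$ commutes with
$\Pi$, and hence with $T_k$. It then has an eigenvector in the nonzero
finite-dimensional range of $T_k$. So $g$ is constant on a set of positive
measure.

On the other hand, $P_11$ is analytic in each $\Omega_i$. It is not constant
there, because $-\int_{\Omega_i}\Delta P_11=\|A_i^{1/2}P_{1/2}1\|^2>0$. Since
$\zeta'$ is entire and not constant, the level sets of $g$ have measure zero.
This is a contradiction.

Thus $T_k=0$ for all $k\notin J$, that is, $W\cdot W\subset\overline W$. By
\eqref{eq:series} and strong continuity, $\mathcal A=\overline W\cap\mathcal C$
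is the uniform closure of $W$. It is an algebra, contains $1$, is invariant under
$P_t$, and is annihilated by $\ell$. The proof of Theorem~\ref{thm:link} is
complete. \qed

% ---------------------------------------------

\section{Uniqueness of the shape and of the coefficients}
\label{sec:unique}

A \emph{flat piece} of $\partial\Omega$ is a nonempty relatively open subset of
$\partial\Omega$ that lies in a hyperplane.

\begin{theorem}
\label{thm:main}
Let two thermistors in $\R^N$ satisfy (H1)--(H3) and have the same response.
Assume that either
\begin{itemize}
\item[(i)] $N\le3$, or
\item[(ii)] $\partial\Omega_1$ has $N-1$ flat pieces with linearly independent
normals, as is the case when $\Omega_1$ is polyhedral.
\end{itemize}
Then $\alpha_1=\alpha_2$, $f_1=f_2$ near $0$, and there is an isometry $\iota$ of
$\R^N$ such that $\iota(\Omega_1)=\Omega_2$ and $\beta_2\circ\iota=\beta_1$
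almost everywhere on $\partial\Omega_1$.
\end{theorem}

A link need not separate the points of either domain. We shall see that it only
provides a common local quotient. The next lemma recovers the geometry from such
a quotient. Its case $r=N-1$ is related to the classification of one-dimensional
metric foliations in \cite{GG}.

\begin{lemma}
\label{lem:rigid}
Let $U_1,U_2\subset\R^N$ and $O\subset\R^r$ be nonempty open sets, and let
$\pi_i:U_i\to O$ be smooth surjective submersions. Suppose that a second order
operator $\mathcal L$ on $O$ satisfies
\[
\Delta(h\circ\pi_i)=(\mathcal Lh)\circ\pi_i
\quad\text{for all }h\in C^\infty(O),\ i=1,2 .
\]
If $r\ge1$ and $r\in\{1,N-1,N\}$, then $\pi_2\circ\iota=\pi_1$ on a nonempty open
set, for some isometry $\iota$ of $\R^N$.
\end{lemma}

\begin{proof}
The principal symbol of $\mathcal L$ defines a metric on $O$ for which both
$\pi_i$ are Riemannian submersions. Take normal coordinates at a point of $O$,
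and let $y=(y_1,\dots,y_r)$ denote their composition with either $\pi_i$. Then
\begin{equation}
\label{eq:common}
\nabla y_a\cdot\nabla y_b\ \text{ and }\ \Delta y_a\
\text{ are functions of $y$, the same for }i=1,2 .
\end{equation}
On the fibre $\{y=0\}$, the vectors $X_a=\nabla y_a$ form an orthonormal normal
frame. A geodesic that starts horizontally projects to a geodesic \cite{ONeill}.
Hence
\begin{equation}
\label{eq:normal}
y\Big(x+\sum_a\eta_aX_a(x)\Big)=\eta
\quad\text{if $y(x)=0$ and $\eta$ is small.}
\end{equation}
It therefore suffices to find an isometry that matches open pieces of the two
fibres together with their frames. If $r=N$, the fibres are discrete and this is
immediate.

Let $r=1$, and let $k_j(x)$ be the eigenvalues of $dX_1$ on the tangent space of
the fibre. By \eqref{eq:normal},
\[
\Delta y(x+\eta X_1(x))=\sum_{j=1}^{N-1}\frac{k_j(x)}{1+\eta k_j(x)} .
\]
This rational function of $\eta$ determines the $k_j(x)$ with their
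multiplicities. By \eqref{eq:common}, they are constant and the same for both
fibres. By the theorem of Levi-Civita and Segre \cite[Chapter~3]{CR}, a connected
hypersurface of $\R^N$ with constant principal curvatures is an open part of a
hyperplane, a sphere or a spherical cylinder. So the fibres are locally
congruent, together with their unit normals.

Let $r=N-1$. Parametrize an arc of the fibre by arclength as $c(s)$, and put
$X_0=c'$. For some vector $k(s)$ and skew matrix $\omega(s)$,
\begin{equation}
\label{eq:frame}
X_0'=\sum_ak_aX_a,\qquad X_a'=-k_aX_0+\sum_b\omega_{ba}X_b .
\end{equation}
Differentiating \eqref{eq:normal} in $s$ and $\eta$, we find at the point
$c+\sum\eta_aX_a$ that
\[
\nabla y_a=X_a-\frac{(\omega\eta)_a}{1-k\cdot\eta}X_0,\qquad
\nabla y_a\cdot\nabla y_b
=\delta_{ab}+\frac{(\omega\eta)_a(\omega\eta)_b}{(1-k\cdot\eta)^2}.
\]
On the fibre, $\nabla^2y_a(X_b,X_b)=0$ by \eqref{eq:normal}. Differentiating
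$y_a(c(s))=0$ twice gives $\nabla^2y_a(X_0,X_0)=-k_a$. Thus $\Delta y_a=-k_a$
there.

By \eqref{eq:common}, first $k$ and then $\omega\eta\otimes\omega\eta$ are
independent of $s$ and $i$. If $\omega\eta=\pm\tilde\omega\eta$ for each small
$\eta$, then $\omega=\pm\tilde\omega$, since a ball is not covered by two proper
subspaces. By continuity, $\omega$ is constant on each arc, and the two constants
agree up to sign. Reversing $s$ changes the sign of $\omega$ and keeps $k$. We may
thus assume that both frames solve the same system \eqref{eq:frame}. The isometry
that matches the points and frames at $s=0$ then matches them for all small $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal A$ be a link, as given by Theorem~\ref{thm:link}.

\smallskip
\emph{Step 1: equivalent points.}
If a continuous linear functional annihilates $\mathcal A$, then by
\eqref{eq:series} it annihilates the spectral components of every
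$a\in\mathcal A$. So these components lie in $\mathcal A$. Consequently
$\mathcal A$ is the closed span of eigenfunctions $\psi_1,\psi_2,\dots$ of $A$.

For $x,x'\in\Omega_1\sqcup\Omega_2$, write $x\sim x'$ if $a(x)=a(x')$ for all
$a\in\mathcal A$. The sequence $(\psi_j)$ of bounded functions has the same mixed
moments for the normalized measures on $\Omega_1$ and $\Omega_2$, and hence the
same law. The image of each $\Omega_i$ under $(\psi_j)$ is $\sigma$-compact and
has full measure for this law. Therefore almost every point of either domain is
equivalent to a point of the other.

By Lemma~\ref{lem:heat}(a), $\Delta(\psi_j\psi_k)$ is constant on equivalence
classes, and hence so is $\nabla\psi_j\cdot\nabla\psi_k$. By
Lemma~\ref{lem:heat}(c), so is the distance $d$ to the boundary.

\smallskip
\emph{Step 2: a common local quotient.}
Let $r$ be the maximal rank of the family $(\nabla\psi_j(x))_j$. The eigenvalues
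are positive, so $r\ge1$. After renumbering, the open set $\Omega'$ where
$\nabla\psi_1,\dots,\nabla\psi_r$ are independent is nonempty. By Step~1, it is
a union of classes and meets both domains.

Put $\pi=(\psi_1,\dots,\psi_r)$. Cover $\Omega'$ by countably many analytic
charts of the form $(\pi,s)$, each with a product of two balls as its image. By
maximality of $r$, no $\psi_j$ depends on $s$. So the fibres of $\pi$ in a chart
lie in equivalence classes. In each chart, all $\psi_j$ and
$\nabla\psi_j\cdot\nabla\psi_k$ are therefore analytic functions of $\pi$.

There are charts $U_1\subset\Omega_1$ and $U_2\subset\Omega_2$ such that the
points of $U_1$ that are equivalent to points of $U_2$ do not form a null set.
The analytic functions belonging to these two charts then agree on a set of
positive measure in the convex set $O=\pi(U_1)\cap\pi(U_2)$. Hence they agree on
$O$. Replace $U_i$ by $U_i\cap\pi^{-1}(O)$. By the chain rule and the eigenvalue
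equations, the maps $\pi|_{U_i}$ admit a common operator $\mathcal L$ as in
Lemma~\ref{lem:rigid}.

In case (i), $r\in\{1,N-1,N\}$ automatically. In case (ii), let $\nu$ be the
normal of a flat piece. Then $\nabla d=-\nu$ on a nonempty open subset of
$\Omega_1$. Since $d$ is constant on the fibres in each chart,
\[
\nu\wedge\nabla\psi_1\wedge\dots\wedge\nabla\psi_r=0
\]
on that subset. By analyticity this holds on all of $\Omega_1$. Evaluating at a
point of $\Omega'\cap\Omega_1$, for all $N-1$ normals, gives $r\ge N-1$.

So Lemma~\ref{lem:rigid} applies in both cases. After moving $\Omega_1$ by an
isometry, the two components of every $\psi_j$ agree on a fixed ball in
$\Omega_1\cap\Omega_2\subset\R^N$.

\smallskip
\emph{Step 3: the boundary.}
Let $D$ be the connected component of $\Omega_1\cap\Omega_2$ containing this
ball. By analyticity and density, the two components of every $a\in\mathcal A$
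agree on $D$. In particular,
\begin{equation}
\label{eq:cooling}
e^{-tA_1}1=e^{-tA_2}1\quad\text{on }D,\qquad t>0 .
\end{equation}
Suppose that $D\ne\Omega_1$. Then there is $x\in\Omega_1\cap\partial D$, and
necessarily $x\in\partial\Omega_2$. Since $\Omega_2$ is Lipschitz, $x$ has an open
neighbourhood $V\Subset\Omega_1$ such that $V\cap\Omega_2$ is connected. This set
meets $D$, so it lies in $D$. Take $0\le\eta\in C_c^\infty(V)$ with $\eta(x)>0$.
Using Lemma~\ref{lem:heat}(b) in $\Omega_2$, then \eqref{eq:cooling}, and then
Lemma~\ref{lem:heat}(a) in $\Omega_1$, we obtain
\[
0<\int_{\partial\Omega_2}\beta_2\eta\,ds
=\lim_{t\downarrow0}\int_{V\cap\Omega_2}\frac{1-e^{-tA_1}1}{t}\,\eta\,dx=0 .
\]
This contradiction shows that $D=\Omega_1$. In the same way, $D=\Omega_2$. Now
\eqref{eq:cooling} and Lemma~\ref{lem:heat}(b) give $\beta_1=\beta_2$. Finally,
$\rho_1=\rho_2$ and $|\Omega_1|=|\Omega_2|$ give $f_1(0)=f_2(0)$, and then
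$F_1=F_2$ gives $f_1=f_2$ near $0$.
\end{proof}

\begin{remark}
In \cite{SAT19} the control $\beta$ depends on time. For orders less than one,
the proof extends to $\beta\in C([0,T];L^\infty(\partial\Omega))$ with
$\beta\ge m$. By the maximum principle, the resolvents
$R(t)=(\kappa_0+A_{\beta(t)})^{-1}$ satisfy
\[
\|R(t)-R(s)\|\le\|\beta(t)-\beta(s)\|_\infty/(m\kappa_0).
\]
So \eqref{eq:green} holds with $R(t)$ and a kernel $G(t,s)$ such that
$(t-s)^{1-\alpha}G(t,s)\to\kappa_1R(t_*)^2$ as $t,s\to t_*$. In
Section~\ref{sec:fractional}, contract the times $t_j$ to $t_*$ instead of $0$.
This gives a link between the pairs $(\Omega_i,\beta_i(t_*))$. Under (i) or (ii),
these pairs are therefore congruent for each $t_*$. If $\Omega_1$ has no
nontrivial symmetry, the isometry is independent of $t_*$, and the response
determines the entire control $\beta(x,t)$.
\end{remark}

% ---------------------------------------------

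\section{Nonuniqueness in dimension sixteen}
\label{sec:16}

The alternative (i)--(ii) cannot simply be dropped from Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:16}
There are noncongruent, bounded, strictly convex domains
$\Omega_\pm\subset\R^{16}$ with analytic boundaries such that the thermistors
$(\Omega_\pm,1,f,\alpha)$ have the same response for every $\alpha\in(0,1]$ and
every $f$ satisfying (H3).
\end{theorem}

\begin{proof}
On $\mathbb H^2=\R^8$, let $e_0(v,w)=(v,-w)$, and let $e_1,\dots,e_4$ be the maps
$(v,w)\mapsto(qw,\bar qv)$ for $q=1,\mathbf i,\mathbf j,\mathbf k$. These are
symmetric, traceless, anticommuting involutions with $e_0e_1e_2e_3e_4=-I$.
Following \cite{FKM}, put $C_a^\pm=e_a\oplus(\pm e_a)$ and
\[
Q_\pm(x)=\sum_{a=0}^4(C_a^\pm x\cdot x)^2,\qquad\text{so that}\qquad
|\nabla Q_\pm|^2=16|x|^2Q_\pm,\quad\Delta Q_\pm=40|x|^2 .
\]
For small $\varepsilon>0$, the domains
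$\Omega_\pm=\{|x|^4+\varepsilon Q_\pm(x)<1\}$ are strictly convex and have
analytic boundaries.

\smallskip
\emph{The domains are linked.}
For a polynomial $b$ in two variables, write $b_\pm=b(|x|^2,Q_\pm)$. These
functions form a graded algebra $\mathcal B_\pm$. By the formulas above,
$\Delta b_\pm=(\mathcal Lb)_\pm$ with $\mathcal L$ independent of the sign. The
mean of a polynomial over the unit sphere is a fixed linear combination of its
iterated Laplacians at $0$. Hence $Q_+$ and $Q_-$ have the same distribution on
$S^{15}$. In polar coordinates, the radius of $\partial\Omega_\pm$ and the density
of its surface measure are continuous functions of $Q_\pm|_{S^{15}}$, the same
for both signs. It follows that $b_+\mapsto b_-$ preserves the $L^2$ scalar
product and the form $\mathfrak a$.

Fix a sign and omit it. The algebra $\mathcal B$ is invariant under $\Delta$ and
under multiplication by $|x|^2$. So it is spanned by the products $|x|^{2k}h$
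with $h\in\mathcal B$ homogeneous and harmonic. Let $\mathcal B'$ be the span of
the products $|x|^{2k}h$ with $h$ homogeneous, harmonic and orthogonal to
$\mathcal B$ on $S^{15}$. Then $\mathcal B\oplus\mathcal B'$ is the space of all
polynomials, and $\Delta\mathcal B'\subset\mathcal B'$. Moreover, $\mathcal B'$
consists exactly of the polynomials orthogonal to $\mathcal B$ on every sphere
centred at $0$. Thus $\mathcal B\mathcal B'\subset\mathcal B'$, and consequently
$\nabla\mathcal B\cdot\nabla\mathcal B'\subset\mathcal B'$. In polar coordinates
we see that the elements of $\mathcal B'$ have integral zero over $\Omega$ and
over $\partial\Omega$. Hence $\mathcal B$ and $\mathcal B'$ are orthogonal both in
$L^2$ and for $\mathfrak a$.

Polynomials are dense in $H^1(\Omega)$, so the $L^2$ closure of $\mathcal B_\pm$
reduces $A_\pm$. This closure consists of the square integrable functions of
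$(|x|^2,Q_\pm)$, and the unitary map $g(|x|^2,Q_+)\mapsto g(|x|^2,Q_-)$
intertwines the two semigroups on it. The continuous pairs
$\big(g(|x|^2,Q_+),g(|x|^2,Q_-)\big)$ therefore form a link. Since
$|\Omega_+|=|\Omega_-|$, Theorem~\ref{thm:link} shows that the responses agree.

\smallskip
\emph{The domains are not congruent.}
Both are symmetric about $0$, so a congruence would be an orthogonal map taking
$Q_+$ to $Q_-$. It would conjugate the operators on symmetric matrices given by
\[
\mathcal Q_\pm X=\tfrac18\nabla^2\tr(X\nabla^2Q_\pm)
=\sum_a\big(2C_a^\pm XC_a^\pm+\tr(XC_a^\pm)C_a^\pm\big).
\]
Both operators preserve the block diagonal matrices, on which they are conjugate
by $X_1\oplus X_2\mapsto X_1\oplus(-X_2)$. They also preserve the block
off-diagonal matrices, where they act on the block $Y$ as $\pm2\sum_ae_aYe_a$.

The map $Y\mapsto\sum_ae_aYe_a$ has the eigenvalue $5$, with $Y=I$. It is a sum
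of five isometries, so an eigenvector for $-5$ would anticommute with every
$e_a$. It would then anticommute with their product $-I$, which is impossible.
Hence the eigenvalue $10$ has different multiplicities for $\mathcal Q_+$ and
$\mathcal Q_-$.
\end{proof}

% ---------------------------------------------

\section{Conclusion}

Under (H1)--(H3) and in dimension at most three, the electrical response
determines the shape of a thermistor, its heat transfer coefficient, its
conductivity near the ambient temperature, and its order. In particular, it
distinguishes the ABC model from the classical one. If $f$ is analytic on $\R$,
all coefficients of the state equation used for optimal control in
\cite{SAT12,SAT19} are thus fixed by measurements at the terminals. These results
concern exact knowledge of the response to all small inputs, and we have proved
no stability estimate. We do not know whether uniqueness holds for all domains
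when $4\le N\le15$.

% ---------------------------------------------

\end{document}
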